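# SONET Ring Assignment with an Overloaded Federal Ring: The Exponent 1/9 Is Achievable and Conditionally Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SONET ring assignment problem, $n$ sites are partitioned into local rings, traffic between local rings travels on a federal ring, and every ring has capacity $B$. Deciding feasibility is $\mathcal{NP}$-complete. When the merging heuristics of Goldschmidt, Laugier and Olinick fail, they do so by overloading the federal ring. We ask how small this overload can be kept, on feasible instances, by a polynomial-time algorithm that respects the local capacities.

We show that the merging heuristics can put $\Omega(n^{2/3})B$ on the federal ring. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that puts at most $O(n^{1/9+\varepsilon})B$ on it. Under the Dense versus Random hypothesis, no polynomial-time algorithm can guarantee $O(n^{1/9-\varepsilon})B$, even with unit demands and any number of rings. Under the same hypothesis, minimizing the federal traffic with no limit on the number of rings has approximation exponent exactly $3-2\sqrt2$.

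## 1 Introduction

A two-level SONET network places each customer site on one local ring and joins the local rings by a *federal ring*. A local ring carries every demand that starts or ends at one of its sites. The federal ring carries every demand whose ends lie on different local rings. In the design studied by Goldschmidt, Laugier and Olinick [GLO01], all of these rings have the same capacity $B$.

Let $d_{uv}$ be the demand between sites $u$ and $v$, a nonnegative integer, and let $W_u=\sum_v d_{uv}$. For a set $S$ of sites, call $W(S)=\sum_{u\in S}W_u$ its *volume*, and let $\partial(S)$ be the total demand with exactly one end in $S$. The *load* of a ring serving $S$ is

$$D(S)=\frac{W(S)+\partial(S)}{2}. \tag{1}$$

The *SONET Ring Assignment Problem* (SRAP) asks for the fewest local rings such that every load, and the federal traffic, is at most $B$.

Two results of [GLO01] frame our question. First, deciding whether any feasible assignment exists is $\mathcal{NP}$-complete. Second, the edge-based and cut-based heuristics use at most twice the optimal number of rings, provided that their output is feasible. These heuristics never overload a local ring, so only the federal ring can fail. Neither result says how badly it can fail, or how much better another algorithm could do. We determine the best possible exponent, subject to a known hypothesis about dense subgraphs.

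### 1.1 Some Related Literature

Later work on SRAP includes metaheuristics [AD05], column generation [MMS06] and local search [PVT09]. We know of no published approximation guarantee or inapproximability ratio for the federal traffic.

If the capacity of a ring limited only its volume, logarithmic guarantees would follow from Räcke's tree decompositions [Räc08]. Feldmann and Foschini [FF15] use these for balanced partitioning. Our Lemma 5.1 is a routine application of the same method, with a tree dynamic program in the style of Lukes [Luk74]. The difficulty in SRAP comes from the term $\partial(S)$ in (1). A demand inside a ring stops contributing to its load only when *both* ends leave. To relieve a ring cheaply, one must therefore find a small dense subgraph.

Bhaskara et al. [BCC+10] introduced the log-density method and the Dense versus Random problem. Chlamtáč, Dinitz and Krauthgamer [CDK12] stated the hardness hypothesis that we use. They also gave an $O(N^{3-2\sqrt2+\varepsilon})$-approximation for Smallest $m$-Edge Subgraph on $N$ nodes. Dinitz, Kortsarz and Nutov [DKN17] extended this ratio to node costs and polynomially bounded edge profits.

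We need a finer guarantee, which depends on the ratio of total cost to optimal cost. For unweighted graphs such a dependence is implicit in the parameters of [CDK12]. Section 4 proves it for arbitrary costs and profits. The two set operations used there are versions of the "backbone" and "hair" steps of [BCC+10]. Testing intermediate sets with an exact density subroutine also appears in [CDM17]. Our analysis replaces the prescribed sequence of steps in those papers by a potential function.

Finally, the hub in Theorem 3.2 resembles the terminals that Behbahani et al. [BDFN24] use to reduce densest subgraph to partitioning with limited moves.

### 1.2 The Federal Overload Problem

We view the demands as an edge-weighted graph $G=(V,E)$ with $n$ nodes. We assume that some demand is positive and that $W_u\le B$ for every $u$. A partition of $V$ is *locally feasible* if each of its rings has load at most $B$. Its *federal traffic* $F$ is the weight of the edges between different rings. It is *feasible* if, in addition, $F\le B$.

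Let $F^*$ be the least federal traffic of a locally feasible partition. Finding such a partition is the problem called $n$-SRAP in [GLO01]. An algorithm has *overload* $\beta(n)\ge1$ if, on every feasible instance with at most $n$ sites, it returns a locally feasible partition with $F\le\beta(n)B$.

Throughout, $\theta=3-2\sqrt2\approx0.172$, logarithms are binary unless marked, and hidden constants may depend on $\varepsilon$. Our main results for polynomial-time algorithms are as follows.

| | Achievable | Impossible under the hypothesis of [CDK12] |
|---|---|---|
| Overload on feasible SRAP instances | $O(n^{1/9+\varepsilon})$ | $O(n^{1/9-\varepsilon})$ |
| Approximation ratio for $n$-SRAP | $O(n^{\theta+\varepsilon})$ | $O(n^{\theta-\varepsilon})$ |

The exponents differ because the federal and local capacities are equal. Mishandling one ring puts only $O(B)$ on the federal ring. A large overload therefore requires many hard rings, and these must share the $n$ sites.

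Section 2 examines the merging heuristics. The lower bounds are proved in Section 3. Section 4 develops the dense-subgraph procedure, and Section 5 uses it to match the lower bounds.

## 2 Overload of the Edge-Based and Cut-Based Heuristics

Both heuristics begin with one ring per site and merge two rings only if the union has load at most $B$. The edge-based heuristic tries the edges from heaviest to lightest. The cut-based heuristic always merges an admissible pair of rings with the most traffic between them.

**Proposition 2.1** *There are feasible instances on which both heuristics, however ties are broken, return a partition with $F=\Omega(n^{2/3})B$.*

**Proof**

Let $s\ge4$. A gadget consists of sites $a,b,c$ and a clique $Q$ of $2s$ sites with unit demands. Set $d_{av}=2$ for $v\in Q$, $d_{ab}=3$ and $d_{bc}=\binom s2$. Let $B=\binom{2s}{2}+4s+3$, and take $t=\lfloor B/3\rfloor$ disjoint gadgets, so that $n=\Theta(s^3)$. Cutting the edge $ab$ in every gadget gives a feasible partition.

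In each gadget, both heuristics merge $b$ with $c$, then add $a$, and then add sites of $Q$ for as long as possible. If $X\subseteq Q$ remains outside this ring, its load is $B+\binom s2-\binom{|X|}2$. Exactly $s$ sites of $Q$ therefore remain outside. Hence $F\ge ts^2\ge Bs^2/4$. ■

## 3 Complexity of the Federal Overload Problem

Fix a small $\delta>0$, and put $\kappa=\lfloor\sqrt N\rfloor$ and $m=\lceil N^{2/3-\delta}\rceil$.

**Dense versus Random Problem**
**Instance:** A graph $H$ with $N$ nodes.
**Task:** Answer "dense" whenever some $\kappa$ nodes induce at least $m$ edges. Answer "random" with probability $1-o(1)$ when $H$ is drawn from $G(N,N^{-2/3})$.

**Hypothesis 3.1** *For every sufficiently small $\delta>0$, no polynomial-time algorithm performs this task.*

The *Dense versus Random hypothesis* [CDK12, Hypothesis 2.3] is more general. It covers every $0<a<1$, every sufficiently small $\delta>0$ and every $k\le\sqrt N$. It asserts that $G(N,N^{a-1})$ cannot be efficiently distinguished from graphs whose densest $k$-node subgraph has average degree $k^{a-\delta}$. Hypothesis 3.1 follows from the case $a=1/3$, $k=\kappa$.

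We first record three standard properties of the random graph.

**Lemma 3.1** *With probability $1-o(1)$, the following hold in $G(N,N^{-2/3})$.*

*(a) Every degree is at most $2N^{1/3}$.*

*(b) At least $|X|N^{1/3}/4$ edges leave each set $X$ with $|X|\le N/2$.*

*(c) Each set $X$ with $|X|\le N^{2/3}$ induces at most $2|X|\log N$ edges.*

**Proof**

Part (a) follows from the Chernoff bound. Now fix a set of size $s\ge1$. In (b), the expected number of leaving edges is at least $sN^{1/3}/2$, so the set fails with probability at most $\exp(-sN^{1/3}/16)$. In (c), put $j=\lceil2s\log N\rceil$. The set induces $j$ or more edges with probability at most

$$\left(\frac{es^2N^{-2/3}}{2j}\right)^j\le2^{-j}\le N^{-2s}.$$

There are at most $N^s$ sets of size $s$, so a union bound completes the proof. ■

**Theorem 3.1** *Assume Hypothesis 3.1 and let $\varepsilon>0$. No polynomial-time algorithm has overload $O(n^{1/9-\varepsilon})$. This holds even if all edges have unit demand and the algorithm may put load $(1+n^{-1/2})B$ on each local ring.*

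**Proof**

Suppose that such an algorithm exists, and choose a sufficiently small $\delta<\min\{\varepsilon,1/12\}$. Let $H$ have $N$ nodes and $M$ edges, with $N$ large. If $H$ violates (a), or if $M<N^{4/3}/8$, answer "dense". Otherwise set

$$B=M-m=\Theta(N^{4/3}),\qquad t=\left\lfloor\frac{B}{2\kappa N^{1/3}}\right\rfloor=\Theta(\sqrt N).$$

Let $G$ consist of $t$ disjoint copies of $H$ with unit demands, so that $n=\Theta(N^{3/2})$. Run the algorithm on $\{G,B\}$ for its polynomial time bound. Answer "dense" exactly when it returns a partition that meets its local and federal guarantees.

Suppose that a set $X$ of $\kappa$ nodes induces at least $m$ edges. In each copy, use one ring for $X$ and one for its complement. Their loads are at most $2\kappa N^{1/3}\le B$ and $M-m=B$, respectively. The federal traffic is at most $2t\kappa N^{1/3}\le B$. The instance is feasible, so we answer "dense".

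Now suppose that $H$ satisfies (a), (b) and (c). Applying (b) to single nodes gives $M\ge N^{4/3}/8$, so $H$ passes the initial test. Consider any partition of $G$ with loads at most $(1+n^{-1/2})B$. Since $n^{-1/2}B=O(N^{7/12})$, these loads are at most $M-m/2$.

Fix one copy of $H$. If no ring contains more than half of its nodes, then (b) shows that at least $N^{4/3}/8$ of its edges are cut. Otherwise, let $X$ be the nodes of the copy outside the ring that contains the majority. This ring carries every edge of the copy not induced by $X$, so $X$ induces at least $m/2$ edges. By (c), $|X|\ge m/(4\log N)$. By (b), at least $mN^{1/3}/(16\log N)$ edges leave $X$.

In either case the copy contributes at least $mN^{1/3}/(16\log N)$ to $F$. Therefore

$$\frac FB=\Omega\left(\frac{m}{\kappa\log N}\right)=\Omega\left(\frac{N^{1/6-\delta}}{\log N}\right)=\Omega\left(\frac{n^{1/9-2\delta/3}}{\log n}\right).$$

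This exceeds the federal guarantee, so we answer "random". By Lemma 3.1, we have contradicted Hypothesis 3.1. ■

With general demands there is also a worst-case reduction from the following problem.

**Smallest $m$-Edge Subgraph Problem (SmES)**
**Instance:** A graph $H$ with $N$ nodes and $M$ edges, and an integer $1\le m\le M$.
**Task:** Find a smallest node set that induces at least $m$ edges.

**Theorem 3.2** *A polynomial-time $\rho(n)$-approximation for $n$-SRAP gives a polynomial-time $2\rho(N+1)$-approximation for SmES. A polynomial-time algorithm with overload $\beta(n)$ gives a polynomial-time $6\beta(N^2)$-approximation for SmES.*

**Proof**

Give the edges of $H$ unit demand, add a hub with demand $N$ to every node, and set $B=N^2+M-m$. If $X$ is the set of nodes outside the hub's ring, that ring has load at most $B$ exactly when $X$ induces at least $m$ edges. Any such partition has $F\ge N|X|$. Conversely, given such an $X$, placing each of its nodes on a separate ring is locally feasible and gives $F\le2N|X|$. This proves the first statement.

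For the second, guess the optimum $k$ of SmES. If $k>N/2$, return all nodes. Otherwise take $t=\lfloor N/(2k)\rfloor\ge N/(4k)$ copies of the graph with its hub. This instance has at most $N^2$ sites, and it is feasible because $2Nkt\le B$.

In the returned partition, the nodes of each copy outside its hub's ring induce at least $m$ edges. Some copy contributes at most $\beta(N^2)B/t$ to $F$. Since $B\le3N^2/2$, its set $X$ has size at most $\beta(N^2)B/(tN)\le6\beta(N^2)k$. ■

The Dense versus Random hypothesis rules out ratio $N^{\theta-\varepsilon}$ for SmES, for every $\varepsilon>0$ [CDK12, Section 2.2.1]. Manurangsi [Man26, Corollary 2] rules out ratio $2^{(\log N)^{1-\varepsilon}}$, for every $\varepsilon>0$, under *Almost-ETH*. This is the worst-case assumption that, for every $\gamma>0$, 3SAT on $\nu$ variables cannot be solved in time $O(2^{\nu^{1-\gamma}})$. Two corollaries follow.

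**Corollary 3.1** *Under the Dense versus Random hypothesis, $n$-SRAP has no polynomial-time $O(n^{\theta-\varepsilon})$-approximation for any $\varepsilon>0$.*

**Corollary 3.2** *Under Almost-ETH, no polynomial-time algorithm has overload $2^{(\log n)^{1-\varepsilon}}$ for any $0<\varepsilon<1$.*

## 4 Upper Bounds for Weighted Dense Subgraphs

In this section, a graph on a node set $U$, with $|U|\le N$, has nonnegative rational node costs $c$ and edge profits $w$. We write $c(X)$ for the cost of $X$ and $w(X)$ for the profit of the edges it induces. We first find one cost-effective set, and then iterate to reach a prescribed profit.

**Lemma 4.1** *Fix $0<\varepsilon<1$, let $N$ be sufficiently large, and let $R\ge1$. Suppose that $1/(2N)\le c(v)\le1$ for all $v$, that $c(U)\le R$, and that some set $X^*$ has $c(X^*)\le1\le w(X^*)$. Put*

$$g_0=\min\{(NR)^{1/9},N^\theta\},\qquad g=\lceil N^\varepsilon g_0\rceil.$$

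*In polynomial time we can find a nonempty set $X$ with $c(X)\le4g\min\{1,w(X)\}$.*

**Proof**

Call such a set *good*. We may assume that $c(U)>4g$ and that every edge has profit below 1, since otherwise $U$ or the ends of an edge form a good set. Let $L=16\log N+24$, and take $N$ large enough that $N^\varepsilon\ge(8L^2)^8$. In particular, $g\ge4L^2$.

*Step 1: testing a set.* Call $T$ *cheap* if $c(T)\le2g$. Let $w_T(X)$ be the profit of the edges inside $X$ that have an end in $T$. Call $T$ *sparse* if $w_T(X)\le c(X)/g$ for all $X\subseteq U$. Maximizing $w_T(X)-c(X)/g$ is a selection problem, solvable by one minimum cut [Rhy70].

Suppose that a cheap $T$ is not sparse, and let $X$ be a violating set. If $c(X\setminus T)\le2g$, then $X$ is good. If $w(X\cap T)>c(X\cap T)/g$, then $X\cap T$ is good.

Otherwise the edges between $X\cap T$ and $X\setminus T$ have profit greater than $c(X\setminus T)/g$. Sort $X\setminus T$ by nonincreasing profit to $X\cap T$ per unit cost, and take the shortest prefix of cost at least $g$. This prefix costs at most $2g$ and has profit at least 1 to $X\cap T$. Its union with $X\cap T$ is good.

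It therefore suffices to list polynomially many cheap sets, one of which is not sparse.

*Step 2: the list.* For each power of two $z$ in $[1,4N^2]$, let $G_z$ consist of the edges $uv$ with

$$z\le\frac{w(uv)}{c(u)c(v)}<2z.$$

Let $\Gamma(v)$ be the neighborhood of $v$ in $G_z$, and define

$$\deg_S(v)=c(S\cap\Gamma(v)),\qquad \mu(X,Y)=\sum_{v\in Y}c(v)\deg_X(v)=\mu(Y,X).$$

Order $U$ by nonincreasing $\deg_S$, and let $\operatorname{top}(S)$ be the shortest prefix of cost at least $g$. This set is cheap. Put

$$U_1=\{v:c(v)<4/(gz)\},\qquad U_2=U_1\setminus\operatorname{top}(U_1).$$

Let $\mathcal S_z$ contain the sets obtained from $U_2$ by at most $\ell=\lfloor10/\varepsilon\rfloor+1$ operations of the forms

$$S\mapsto\{v\in U_2:\deg_S(v)\ge\tau\}\qquad\text{and}\qquad S\mapsto S\cap\Gamma(u).$$

Here $u\in U$, and $\tau\in[1/(4N),1]$ is a power of $1/2$.

We test all singletons. For every $z$ and every $S\in\mathcal S_z\cup\{U_1\}$, we test $\operatorname{top}(S)$, and also $S$ if it is cheap. There are $N^{O(1/\varepsilon)}$ tests.

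Assume for a contradiction that every tested set is sparse. If $X$ lies in a tested set $T$, then $z\mu(X,Y)\le2w_T(X\cup Y)$. Thus, for every $Y$,

$$\mu(X,Y)\le\frac{2(c(X)+c(Y))}{gz}. \tag{2}$$

Suppose that $S\in\mathcal S_z\cup\{U_1\}$ is not cheap and that $v\notin\operatorname{top}(S)$. Then $g\deg_S(v)\le\mu(\operatorname{top}(S),S)$, so (2) gives

$$\deg_S(v)\le\frac{4c(S)}{g^2z}. \tag{3}$$

*Step 3: a core inside $X^*$.* The edges inside $X^*$ that belong to no $G_z$ have total profit at most $c(X^*)^2/2\le1/2$. There are at most $L/8$ values of $z$. Fix one for which the edges of $G_z$ inside $X^*$ have profit at least $4/L$. Since $\mu(X^*,X^*)$ counts each of them twice,

$$\mu(X^*,X^*)\ge\frac4{Lz}. \tag{4}$$

For $u\notin U_1$, apply (2) to $\{u\}$ and $\Gamma(u)$. Using $2/(gz)\le c(u)/2$, we get

$$c(u)\deg_U(u)\le\frac{2c(u)}{gz}+\frac{c(u)\deg_U(u)}2.$$

Hence $\deg_U(u)\le4/(gz)$, and so $\mu(X^*\setminus U_1,X^*)\le4/(gz)$. By (2), we also have $\mu(X^*\cap T,X^*)\le4/(gz)$ for every tested $T$.

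If $U_1$ were cheap, these two bounds with $T=U_1$ would contradict (4). Thus $R_1=c(U_1)>2g$, and (3) gives

$$\deg_{U_1}(v)\le\frac{4R_1}{g^2z}\qquad\text{for all }v\in U_2. \tag{5}$$

The same two bounds with $T=\operatorname{top}(U_1)$ show that $K_0=X^*\cap U_2$ satisfies

$$\mu(K_0,K_0)\ge\frac4{Lz}-\frac{16}{gz}\ge\frac2{Lz}.$$

Starting with $K=K_0$, repeatedly delete a node $v$ with $\deg_K(v)<1/(Lz)$. Each deletion lowers $\mu(K,K)$ by less than $2c(v)/(Lz)$. Since $c(K_0)\le1$, the process ends with a nonempty $K\subseteq U_2$ such that $c(K)\le1$ and

$$\deg_K(v)\ge\frac1{Lz}\qquad\text{for all }v\in K. \tag{6}$$

*Step 4: one operation.* For $S\in\mathcal S_z$ meeting $K$, put

$$J=S\cap K,\qquad \eta=c(J),\qquad r=c(S)/\eta.$$

By (6), $\mu(J,K)\ge\eta/(Lz)$. The nonzero values of $\deg_J$ lie in $[1/(2N),1]$, which is covered by at most $L$ intervals $[\tau,2\tau)$ with $\tau$ as in Step 2. For one such $\tau$, the set $J'=\{v\in K:\tau\le\deg_J(v)<2\tau\}$ satisfies

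$$\mu(J,J')\ge\frac{\eta}{L^2z},\qquad\text{and hence}\qquad \tau\,c(J')\ge\frac{\eta}{2L^2z}. \tag{7}$$

We now choose an operation $S\mapsto S'$, and write $\eta',r'$ for the parameters of $S'$.

*Case 1: $c(J')\ge g\eta/(4L^2)$.* Take $S'=\{v\in U_2:\deg_S(v)\ge\tau\}$, which contains $J'$. By (5),

$$\tau\,c(S')\le\mu(S,U_1)\le\frac{4R_1c(S)}{g^2z}.$$

Since $\eta'\ge c(J')$, this and (7) give

$$\eta'\ge\frac{g}{4L^2}\,\eta,\qquad r'\le\frac{8L^2R_1}{g^2}\,r. \tag{8}$$

*Case 2: $c(J')<g\eta/(4L^2)$.* Since $g\ge4L^2$,

$$\frac{2(c(J)+c(J'))}{gz}<\frac{\eta}{L^2z}\le\mu(J,J').$$

By (2), neither $J$ nor $J'$ lies in a tested set. So $S$ is not cheap, and there is a node $v\in J'\setminus\operatorname{top}(S)$. Take $S'=S\cap\Gamma(v)$. Its cost is bounded by (3), and $\eta'=\deg_J(v)\ge\tau$. Using (7) and $c(J')\le1$, we obtain

$$\eta'\ge\frac{\eta}{2L^2z},\qquad r'\le\frac{8L^2}{g^2}\,r. \tag{9}$$

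*Step 5: the potential.* Write $g_0=N^\gamma$, $g_0z=N^x$ and $R_1=N^y$. Then $\gamma\ge1/9$ and $x,y>0$. The definition of $U_1$ gives $R_1\le4N/(gz)\le N/(g_0z)$, so $x+y\le1$. Since $R_1\le R$, we also have $x+2y\le\log_N(NR)$.

By the arithmetic-geometric mean inequality,

$$(2x+y)(x+2y)\ge9xy,\qquad(2x+y)(x+y)\ge(3+2\sqrt2)xy=xy/\theta.$$

It follows that

$$\frac{xy}{2x+y}\le\min\left\{\frac{x+2y}9,\ \theta(x+y)\right\}\le\gamma,$$

which rearranges to $(x-\gamma)(y-2\gamma)\le2\gamma^2$. Thus $\lambda=\max\{0,\,y/\gamma-2\}$ satisfies

$$0\le\lambda\le7,\qquad R_1\le g_0^{\lambda+2},\qquad z^\lambda\le g_0^2. \tag{10}$$

Define $\Phi(S)=\eta^\lambda/r$. Since $\eta\le1\le r$, we always have $\Phi(S)\le1$. On the other hand, by (8), (9) and (10), the operation chosen in Step 4 multiplies $\Phi$ by at least

$$\frac1{(8L^2)^8}\min\left\{\frac{g^{\lambda+2}}{R_1},\frac{g^2}{z^\lambda}\right\}\ge\frac{N^{2\varepsilon}}{(8L^2)^8}\ge N^\varepsilon.$$

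Initially, $\Phi(U_2)\ge(2N)^{-8}/N\ge N^{-10}$. After $\ell$ operations we have $\Phi>1$, a contradiction. ■

A ring must shed all of its excess load, so the next lemma meets its profit target in full. Its guarantee does not depend on the magnitudes of the profits.

**Lemma 4.2** *Fix $0<\varepsilon<1$. Suppose we are given $A,C,\Delta>0$ such that $c(U)\le C$ and some set $X^*$ has $c(X^*)\le A$ and $w(X^*)\ge\Delta$. In polynomial time we can find a set $X$ with $w(X)\ge\Delta$ and*

$$c(X)\le O(N^\varepsilon)\min\{(NC)^{1/9}A^{8/9},\ N^\theta A\}.$$

**Proof**

If $C\le A$, return $U$. Otherwise delete the nodes of cost greater than $A$ and the edges of zero profit. Since $N$ is only an upper bound on $|U|$, we may assume that it is large. Set

$$c'(v)=\frac12\left(\frac{c(v)}A+\frac1N\right).$$

These costs satisfy the conditions of Lemma 4.1 with $R=C/A$, and $c\le2Ac'$. Let $g$ be as in that lemma, with $\varepsilon/2$ in place of $\varepsilon$.

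To *buy* an edge means to add its ends to the solution. First buy edges in order of nonincreasing profit until the solution has $c'$-cost greater than 1. It then costs at most 3. If the edges run out first, we are done.

Let $p$ be the profit of the last edge bought in this phase. Since $c'(X^*)\le1$, some bought edge is not inside $X^*$, and its profit is at least $p$. From now on, let

$$q=\Delta+p-(\text{total profit of the bought edges}).$$

The unbought edges inside $X^*$ always have total profit at least $q$. Each has profit at most $p$, so initially $q\le N^2p$.

While $q>p$, apply Lemma 4.1 to the unbought edges with profits $w/q$, and buy all edges inside the returned set. Each round buys at least one edge. A round that changes $q$ to $q'$ costs at most $4g\min\{1,(q-q')/q\}$.

In every round except the last, $q'>p$ and the cost is at most $4g\ln(q/q')$. The total $c'$-cost is therefore at most $3+8g\ln N+4g$. At the end $q\le p$, so the bought profit is at least $\Delta$. Multiplying the cost bound by $2A$ proves the lemma. ■

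## 5 An Algorithm for SRAP and $n$-SRAP

The algorithm first partitions the sites by volume alone. It then repairs each overloaded part, either by splitting it or by removing a dense set of small volume.

### 5.1 Partitioning by Volume

We use the following result of Räcke [Räc08]. For a connected edge-weighted graph on at most $n$ nodes, one can compute in polynomial time a convex combination of trees whose leaves are the nodes of the graph. The weight of each tree edge is the weight of the graph cut that it induces. For every node set $Y$, the minimum weight of tree edges separating $Y$ from the other leaves is, on average over the trees, at most $O(\log n)$ times the weight of the graph cut around $Y$.

**Lemma 5.1** *There are an integer $\alpha=O(\log n)$ and a polynomial-time algorithm with the following property. Given $S\subseteq V$ and a limit $\Lambda\ge\max_{u\in S}W_u$, it partitions $S$ into sets of volume at most $\Lambda$. The weight it cuts inside $S$ is at most $\alpha$ times the minimum for such partitions.*

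**Proof**

Treat the components of $G[S]$ separately, keeping the node volumes $W_u$. In any of Räcke's trees, deleting edges of total weight $x$ partitions the leaves so that graph edges of weight at most $x$ are cut. Conversely, sum the average bound over the parts of an optimal partition. This shows that, in some tree, deleting $O(\log n)$ times the optimal weight leaves only components of volume at most $\Lambda$.

It remains to solve the problem on a tree with $h$ edges within a factor of 2. If a deletion is needed, guess the largest weight $\omega$ in an optimal deletion set. Forbid deleting heavier edges, and round the other weights up to multiples of $\omega/h$. This adds at most $\omega$ to the optimum and leaves at most $h^2+1$ possible total weights.

For each rooted subtree and each total deleted weight, record the least volume of the root's component, subject to all components having volume at most $\Lambda$. These tables are computed in polynomial time by attaching one child at a time. ■

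### 5.2 The Split-and-Shed Algorithm

For a set $S$ with $D(S)>B$, define its *shedding instance* on the nodes $S\cup\{o\}$. Site $u$ costs $W_u$, and the new node $o$ costs 0. An edge $uv$ inside $S$ has profit $d_{uv}$, and the edge $uo$ has profit $\sum_{v\notin S}d_{uv}$. For $X\subseteq S$,

$$D(S\setminus X)=D(S)-w(X\cup\{o\}). \tag{11}$$

The target is $\Delta=D(S)-B$. Since $o$ is free, we always include it in a solution.

**Algorithm Split-and-Shed**

1. Partition $V$ by Lemma 5.1 with limit $2B$.
2. **For** each part $S$ with $D(S)>B$:
   - **For** each power of two $f$ in $[1,4B]$, try to form two candidates.
     - *Split:* partition $S$ by Lemma 5.1 with limit $2B-(\alpha+1)f$.
     - *Shed:* apply Lemma 4.2 to the shedding instance with $C=2B$ and $A=(\alpha+1)f$. If it returns $X\cup\{o\}$, use the ring $S\setminus X$ and one ring for each site of $X$.
   - Replace $S$ by the locally feasible candidate that cuts the least weight.
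3. **While** two rings have a union of load at most $B$, merge them.

If the assumptions of a subroutine do not hold and it fails, that candidate is omitted. The running time is polynomial in the binary length of the input.

**Theorem 5.1** *For every fixed $0<\varepsilon<1$, a deterministic polynomial-time algorithm finds a locally feasible partition with*

$$F\le O(n^\varepsilon)\min\{(nB)^{1/9}(F^*)^{8/9},\ n^\theta F^*\}.$$

*The partition has fewer than $4k_{\ell b}$ rings, where $k_{\ell b}=\lceil\sum_{u<v}d_{uv}/B\rceil$.*

**Proof**

Run Split-and-Shed, using $\varepsilon/2$ in Lemma 4.2. Let $\mathcal P^*$ be a locally feasible partition with federal traffic $F^*$. By (1), its rings have volume at most $2B$. Step 1 therefore cuts weight at most $\alpha F^*$.

For each part $S$ from Step 1, let $f_S$ be $\partial(S)$ plus the weight of the edges inside $S$ that $\mathcal P^*$ cuts. Then

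$$\sum_S f_S\le(2\alpha+1)F^*. \tag{12}$$

Suppose that $D(S)>B$. By (1), $\partial(S)>0$, so $1\le f_S\le W(S)\le2B$. Consider the iteration with $f_S\le f<2f_S$.

*Case 1: every ring $P$ of $\mathcal P^*$ has $W(S\cap P)\le2B-(\alpha+1)f$.* The restriction of $\mathcal P^*$ to $S$ meets the limit used by Split and cuts at most $f$. So Split cuts at most $\alpha f$. Each resulting set $Y$ has $\partial(Y)\le\alpha f+\partial(S)\le(\alpha+1)f$. By (1), $D(Y)\le B$.

*Case 2: some ring $P$ of $\mathcal P^*$ has $W(S\cap P)>2B-(\alpha+1)f$.* Then $X^*=S\setminus P$ has volume less than $(\alpha+1)f$, and $D(S\setminus X^*)\le D(P)\le B$. By (11), the assumptions of Lemma 4.2 hold with $N=|S|+1$. Hence Shed gives a locally feasible candidate, and it cuts at most $W(X)$.

In both cases, using $f_S\le2B$ in the first, the weight cut inside $S$ is at most

$$O(n^{\varepsilon/2}\log n)\min\{(|S|B)^{1/9}f_S^{8/9},\ n^\theta f_S\}.$$

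By Hölder's inequality,

$$\sum_S|S|^{1/9}f_S^{8/9}\le n^{1/9}\Big(\sum_Sf_S\Big)^{8/9}.$$

Together with (12), this gives the stated bound for the weight cut in Step 2. The weight cut in Step 1 obeys the same bound because $F^*\le nB$. Step 3 cannot increase $F$.

Finally, suppose that $k\ge2$ rings remain. No two can be merged, so any two loads sum to more than $B$. All the loads together therefore exceed $kB/2$. Each demand contributes to at most two loads, so $kB/2<2\sum_{u<v}d_{uv}$, and $k<4k_{\ell b}$. ■

On a feasible instance, $F^*\le B$ and every feasible partition has at least $k_{\ell b}$ rings. Combining Theorem 5.1 with Section 3 gives our main results.

**Corollary 5.1** *For every fixed $\varepsilon>0$, overload $O(n^{1/9+\varepsilon})$ is achievable in polynomial time, with fewer than four times the optimal number of rings. Under Hypothesis 3.1, the exponent $1/9$ cannot be lowered, however many rings are used.*

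**Corollary 5.2** *For every fixed $\varepsilon>0$, $n$-SRAP has a polynomial-time $O(n^{\theta+\varepsilon})$-approximation. Under the Dense versus Random hypothesis, the exponent $\theta$ cannot be lowered.*

## 6 Conclusions

The merging heuristics for SRAP can overload the federal ring by a factor of order $n^{2/3}$ on feasible instances. This factor can be reduced to $O(n^{1/9+\varepsilon})$ in polynomial time. Under the Dense versus Random hypothesis, the exponent can be reduced no further. The algorithm performs $n^{O(1/\varepsilon)}$ minimum-cut computations per call to Lemma 4.1, so its purpose is to locate this limit, and we do not propose it for practical use.

Our lower bounds for general algorithms are conditional, and some hardness of dense subgraphs is necessary for them. The proof of Theorem 5.1 uses Lemma 4.2 only as a subroutine. Any $\rho$-approximation for SmES with node costs and edge profits would therefore give overload $O(\rho\log^2n)$.

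Some restriction on the local capacities is also necessary. Suppose that local rings may carry $(1+\sigma)B$, with $0<\sigma\le1$. On a feasible instance, at most $\alpha/\sigma$ parts from Step 1 exceed this load, and breaking them into single sites gives federal traffic $O(\sigma^{-1}\log n)B$. Theorem 3.1 shows, under its hypothesis, that $\sigma=n^{-1/2}$ does not improve the exponent. The exact trade-off for intermediate $\sigma$ remains open.
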